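\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Stop}{\mathit{Stop}}

\title{Sequence-form path-following methods for normal-form perfect equilibria can miss every subgame-perfect outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequence-form methods of Hou, Cao, Dang and Wang reach a normal-form perfect equilibrium through perturbed games whose lower bounds conserve flow. Every finite game with perfect recall has a normal-form perfect equilibrium that is also sequential, so one may hope to reach it by tuning the starting point, the prior or the perturbation. We show that this can be impossible. We construct a three-player game in which every subgame-perfect equilibrium opens with one move, while every limit of equilibria of the perturbed games opens with another. This holds along every positive flow-conserving perturbation that is rational in finitely many real powers of the path parameter, even with errors that vanish faster than all powers. The obstruction is an elliptic curve. It applies to all three methods with all admissible parameters. Moreover, no Kohlberg--Mertens stable set of the game contains a subgame-perfect outcome. No such obstruction to reaching a subgame-perfect outcome exists with two players, with finitely many Nash outcomes, or when algebraic perturbations are allowed. Nevertheless, we construct a two-player game with exactly two Nash outcomes in which the linear tracing method misses the subgame-perfect one for every prior and almost every sufficiently small tie-breaking vector. Both games have payoff ties.
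\end{abstract}

\section{Introduction}

Refinements of Nash equilibrium in extensive-form games pursue two goals: players should avoid dominated strategies, and they should not be deterred by incredible threats. Selten's normal-form perfect equilibrium~\cite{Selten} achieves the first. Subgame-perfect equilibrium, and the stronger sequential equilibrium of Kreps and Wilson~\cite{KW}, address the second. The goals are compatible. Myerson's proper equilibria~\cite{Myerson} always exist and are normal-form perfect, and they induce sequential equilibria, as shown by van Damme~\cite{vD} and by Kohlberg and Mertens~\cite{KM}. This paper asks whether the path-following methods for normal-form perfect equilibria can be steered to an outcome that meets both goals.

These methods work in the sequence form~\cite{vS}. For two players, von Stengel, van den Elzen and Talman~\cite{vSET} gave a pivoting algorithm that carries out Harsanyi's linear tracing procedure~\cite{Harsanyi} from an arbitrary prior. For $n$ players, Hou, Cao, Dang and Wang~\cite{HCDW} characterized normal-form perfect equilibria as limits of equilibria of games with small, positive, flow-conserving lower bounds on the realization plans. They derived a logarithmic-barrier method (LOGB), a linear tracing method (HLTP) and a logarithmic tracing method (HLOG), and later added an entropy-based method~\cite{HCDWqre}. The characterization covers every normal-form perfect equilibrium, and the methods leave many parameters free. It is therefore natural to expect that some choice of parameters, perhaps with lower bounds of different orders, yields a sequential outcome. Methods that guarantee such an outcome exist, but they rest on other constructions, namely those for quasi-perfect equilibria~\cite{MS,GGM} and proper equilibria~\cite{HCDproper,Zhang}.

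Several earlier results come close to our question. It is well known that a particular normal-form perfect equilibrium need not be subgame perfect; see~\cite{MS} for the computational context. An example of Gul, reported in~\cite{KM}, has a stable set that contains no sequential equilibrium. Such examples show that an unwanted equilibrium can be selected, whereas we need to show that no wanted one can. Balthasar~\cite{Balthasar} showed that the van den Elzen--Talman algorithm generically misses the completely mixed equilibrium of certain coordination games, although its index is positive. Those are simultaneous-move games, so every equilibrium found is subgame perfect. Govindan and Klumpp~\cite{GK} characterized perfection by polynomial test curves, against which optimality is required only up to a finite order. Callejas, Govindan and Pahl~\cite{CGP} gave explicit bounds for that order.

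Our objective is to determine when tuning cannot succeed. We first construct a three-player game in which every rational perturbation curve, of any degree, leads to one and the same outcome. That outcome has probability zero in every subgame-perfect equilibrium, and every subgame-perfect equilibrium gives each player strictly more (Theorem~\ref{thm:three}). All Kohlberg--Mertens stable sets of the game have this outcome (Corollary~\ref{cor:stable}), which strengthens Gul's example from one stable set to all of them. We then show that the example needs three players, a continuum of Nash outcomes and the restriction to rational curves (Theorem~\ref{thm:sharp}). In two-player games with finitely many outcomes, the perturbed games do have the wanted equilibria, but a path need not lead to them. We prove this for a game with a $7\times4$ reduced normal form (Theorem~\ref{thm:two}). There HLTP fails for every prior and almost every sufficiently small tie-breaking vector, and the algorithm of~\cite{vSET} fails for almost every prior.

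The first construction uses Jordan's three-player matching pennies~\cite{Jordan} and arithmetic gadgets of the kind used by Daskalakis, Goldberg and Papadimitriou~\cite{DGP}. The second builds on Balthasar's observation about coordination games.

Section~\ref{sec:prelim} recalls the perturbed games and the three methods. Sections~\ref{sec:three} and~\ref{sec:two} treat the three-player and the two-player game, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

All games are finite and have perfect recall. Table~\ref{tab:notation} lists the notation, which largely follows~\cite{HCDW}. A realization plan of player $i$ assigns nonnegative weights to her sequences. The empty sequence has weight one, and flow is conserved: at each information set, the weights of the extended sequences add up to the weight of the sequence leading there. The payoff $g^i(\gamma)$ is linear in each player's plan. The \emph{outcome} of a profile is the distribution it induces on terminal histories.

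\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\varpi\in W^i$ & Sequence of player $i$\\
$D_i$ & Sequences of player $i$ that have no extension\\
$\gamma^i,\beta^i\in\Lambda^i$ & Realization plans of player $i$\\
$g^i(\gamma)$ & Expected payoff of player $i$\\
$\bar\gamma$ & Plan profile of uniform play at every information set\\
$p^0,\ \gamma^0$ & Prior and starting point, both positive plan profiles\\
$\alpha$ & Tie-breaking vector, indexed by the nonempty sequences\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}
A \emph{perturbation} is a profile $\eta$ with $\eta^i=\varepsilon^i\pi^i$, where $0<\varepsilon^i\le1$ and $\pi^i$ is a positive realization plan. In the perturbed game $\Gamma_s(\eta)$, player $i$ is restricted to
\[
\Lambda^i(\eta)=\{\gamma^i\in\Lambda^i:\gamma^i\ge\eta^i\}=\eta^i+(1-\varepsilon^i)\Lambda^i .
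\]
We call $\gamma^i-\eta^i$ her \emph{free mass}. A profile of such plans is a \emph{$\delta$-equilibrium} if no player can gain more than $\delta$ by deviating within $\Lambda^i(\eta)$.
\end{definition}

\begin{theorem}[Hou et al.~\cite{HCDW}]\label{thm:char}
A mixed strategy profile is normal-form perfect exactly when its realization plan profile is a limit of Nash equilibria of games $\Gamma_s(\eta^k)$ with $\eta^k\to0$.
\end{theorem}

Each method of~\cite{HCDW} has an initial phase that leads to the parameter value $1$. We need only the second phase. We write $t\in(0,1]$ for the quantity called $\rho(t)$ there, and put $c(t)=\exp(1-1/t)$. Note that $c(t)\le t$ and $c(t)\le 2t^2$.

In the two tracing methods, $\gamma=tp^0+(1-t)\beta$, where each $\beta^i$ maximizes
\begin{equation}\label{eq:H}
g^i(\beta^i,\gamma^{-i})-c(t)\langle\alpha^i,\beta^i\rangle
+c(t)\,\varepsilon_0\sum_{\varpi\ne\emptyset}\bar\gamma^i(\varpi)\ln\beta^i(\varpi)
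\end{equation}
over $\Lambda^i$. HLOG has $\varepsilon_0>0$. HLTP has $\varepsilon_0=0$, so that the last term is absent. The case of two players with $\varepsilon_0=0$ and $\alpha=0$ is the procedure of~\cite{vSET}. In LOGB, a perturbation $\eta^0$ is fixed and each $\gamma^i$ maximizes
\begin{equation}\label{eq:L}
(1-c(t))g^i(\gamma^i,\gamma^{-i})-c(t)\langle\alpha^i,\gamma^i\rangle
+c(t)\sum_{\varpi\in D_i}\gamma^{0i}(\varpi)\ln\bigl(\gamma^i(\varpi)-t\eta^{0i}(\varpi)\bigr)
\end{equation}
over $\Lambda^i(t\eta^0)$. Each method returns a limit point of $\gamma$ as $t\to0$. The next definition allows far more freedom.

\begin{definition}\label{def:access}
A function of small $t>0$ is \emph{power-rational} if it is a quotient of two finite sums $\sum_l a_lt^{r_l}$ with real $a_l$ and $r_l$. A \emph{perturbation curve} is a family of perturbations $\eta(t)$ that tends to $0$ as $t\to0$. It is \emph{rational} if all its coordinates are power-rational. A profile is \emph{accessible} along the curve if it is a limit of $\delta_k$-equilibria of $\Gamma_s(\eta(t_k))$, where $t_k\to0$ and $\delta_k=O(t_k^r)$ for every $r$.
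\end{definition}

\begin{lemma}\label{lem:regret}
In the tracing methods, $\beta^i$ is within $c(t)(\|\alpha\|_1+\varepsilon_0\|\bar\gamma\|_1)$ of the best payoff against $\gamma^{-i}$. Every profile returned by HLTP, HLOG or LOGB is accessible along a linear perturbation curve.
\end{lemma}

\begin{proof}
The derivative of~\eqref{eq:H} at $\beta^i$ in the direction of any other plan $\tilde\beta^i$ is nonpositive. In this direction each logarithm has derivative $\tilde\beta^i(\varpi)/\beta^i(\varpi)-1\ge-1$, and $|\langle\alpha^i,\tilde\beta^i-\beta^i\rangle|\le\|\alpha\|_1$. This proves the first claim, so $\gamma$ is an $O(c(t))$-equilibrium of $\Gamma_s(tp^0)$. The same argument for~\eqref{eq:L} bounds every gain in $\Gamma_s(t\eta^0)$ by $c(t)(\|\alpha\|_1+\|\gamma^0\|_1)/(1-c(t))$. Finally, $c(t)=O(t^r)$ for every $r$.
\end{proof}

The method of~\cite{HCDWqre} also returns accessible profiles, since it combines a linear perturbation with a bounded regularizer of weight $c(t)$.

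\section{A Three-Player Game with No Accessible Subgame-Perfect Outcome}\label{sec:three}

When a move is strictly suboptimal, its owner puts no free mass on it. Her play after that move is then dictated by the perturbation. We build a game in which a subgame-perfect outcome can be approached only if this dictated play moves along an elliptic curve.

\subsection{The Game and Its Subgame-Perfect Equilibria}

In the first stage of $\Gamma_3$ the players move simultaneously. Player~1 chooses $L$, $R$ or $E$, player~2 chooses $G$ or $S$, and player~3 chooses $G'$ or $S'$. After $(E,G,G')$, play continues in a proper subgame $J$. Otherwise the game ends with the payoffs of Table~\ref{tab:three}.

\begin{table}[ht]
\centering
\caption{The First Stage of $\Gamma_3$}\label{tab:three}
\begin{tabular}{ccccc}
\toprule
 & $(G,G')$ & $(G,S')$ & $(S,G')$ & $(S,S')$\\
\midrule
$L$ & $(-1,1,1)$ & $(1,1,1)$ & $(1,1,1)$ & $(1,1,1)$\\
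$R$ & $(0,0,0)$ & $(0,0,0)$ & $(0,0,0)$ & $(0,0,0)$\\
$E$ & subgame $J$ & $(-1,1,0)$ & $(-1,\tfrac12,0)$ & $(-1,0,1)$\\
\bottomrule
\end{tabular}
\end{table}

In $J$ the players again move simultaneously. Player~1 chooses $(u,v)\in\{\pm1\}^2$. Player~2 chooses $(y_1,\dots,y_5,d)\in\{\pm1\}^5\times\{0,1\}$. Player~3 chooses $(z_1,\dots,z_5)\in\{\pm1\}^5$. Put
\[
f_1=u-d,\quad f_2=v+vy_5-uy_4,\quad f_3=y_3-\tfrac12u,\quad f_4=y_4-uy_3,\quad f_5=y_5-\tfrac12v .
\]
The payoffs in $J$ are
\begin{align*}
U^1&=2-uy_1-vy_2-10(y_1z_1+y_2z_2),\\
U^2&=y_1z_1+y_2z_2-y_3z_3-y_4z_4-y_5z_5-d,\\
U^3&=3+z_1f_1+z_2f_2+z_3f_3+z_4f_4+z_5f_5 .
\end{align*}
Every monomial contains at most one variable of each player. Expected payoffs are therefore obtained by replacing each variable by its mean, and from now on the letters denote these means. With $F(u,v)=v^2+2v-u^3$, expansion gives the identity
\begin{equation}\label{eq:identity}
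\tfrac12F(u,v)=f_2+u^2f_3+uf_4-vf_5 .
\end{equation}

\begin{lemma}\label{lem:J}
Fix a strategy of player~1 in $J$, and suppose that players~2 and~3 play best responses in $J$, with payoffs $V_2$ and $V_3$. Then
\[
d=z_3=z_4=z_5=0,\qquad V_2=|z_1|+|z_2|,\qquad V_3\ge3,
\]
and no action of player~1 earns more than $4-10V_2$ against them. If player~1 also plays a best response, the payoffs are $(2,0,3)$.
\end{lemma}

\begin{proof}
The choice $d=1$ is strictly dominated. Consider $l=3,4,5$ in this order. In each case $f_l=y_l-h$ with $|h|\le\frac12$; for $l=4$ this uses $f_3=0$ from the preceding case. If $z_l>0$, then player~2 sets $y_l=-1$, so $f_l<0$ and player~3 sets $z_l=-1$, a contradiction. The case $z_l<0$ is symmetric. Hence $z_l=0$, which is optimal only if $f_l=0$.

Optimality for player~2 gives $y_lz_l=|z_l|$ for $l=1,2$. This yields the formula for $V_2$ and the bound for player~1. Player~3 secures $3$ by setting $z=0$.

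By~\eqref{eq:identity} we now have $f_1=u$ and $2f_2=F(u,v)$. Suppose that player~1 plays a best response. If $z_1>0$, then $y_1=1$, so $u=-1$, so $z_1=-1$, a contradiction. By symmetry $z_1=0$. This requires $u=0$, which in turn requires $y_1=0$. Now $2f_2=v(v+2)$ has the sign of $v$, and the same argument gives $z_2=v=y_2=0$. The payoffs are thus $(2,0,3)$.
\end{proof}

Write $x$ and $x'$ for the probabilities of $G$ and $G'$, and put $w=xx'$. Then $L$ pays player~1 the amount $1-2w$, and $R$ pays her $0$. After $L$ or $R$, the payoffs of players~2 and~3 do not depend on their own moves. Their incentives are therefore those of the \emph{entry game}, the two-player game in which player~1 is committed to $E$ followed by a fixed strategy in $J$.

\begin{lemma}\label{lem:entry}
Whatever player~1's fixed strategy in $J$, every Nash equilibrium of the entry game has the following properties.
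\begin{enumerate}[label=(\alph*)]
\item We have $x>0$ and $x'>0$, so players~2 and~3 play best responses in $J$.
\item Against this equilibrium, every strategy of player~1 that starts with $E$ earns at least $\frac14$ less than the better of $L$ and $R$.
\item If $|z_1|+|z_2|>\frac12$, then $x=x'=1$ and $R$ is player~1's unique best response.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $x'=0$, then player~2 chooses $G$. Player~3 then gets $0$ but could secure $3$ with $G'$. Hence $x'>0$. If $x=0$, then player~3 chooses $S'$, which has just been excluded. So $J$ is reached, and Lemma~\ref{lem:J} applies.

(b) If $V_2\ge\frac12$, player~1 gets at most $-1$ in $J$. Then $E$ pays at most $-1$, whereas $R$ pays $0$. Now let $V_2<\frac12$. Then $x'<1$, since otherwise player~2 would strictly prefer $S$. Player~3 is therefore indifferent between her first moves, so $xV_3=1-x$ and $w\le x\le\frac14$. Thus $E$ pays at most $4w-(1-w)\le\frac14$, whereas $L$ pays at least $\frac12$.

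(c) Here $V_2>\frac12$, so $G$ is strictly better than $S$. Hence $x=1$, and then $x'=1$. Both $L$ and $E$ now give player~1 a negative payoff.
\end{proof}

\begin{lemma}\label{lem:spe}
In every subgame-perfect equilibrium of $\Gamma_3$, player~1 chooses $L$ with probability one, and the payoffs are at least $(\frac15,1,1)$.
\end{lemma}

\begin{proof}
If $E$ had positive probability, players~2 and~3 would be in equilibrium in an entry game. By Lemma~\ref{lem:entry}(b), $E$ would then not be optimal. So $E$ is unused. By Lemma~\ref{lem:J}, the subgame $J$ is worth $2$ to player~1, so deviating to $E$ would pay her $3w-1$. Since $\max\{1-2w,3w-1\}\ge\frac15$ for all $w$, she earns at least $\frac15$ and does not use $R$.
\end{proof}

\subsection{Limits of Equilibria of the Perturbed Games}

Let $\omega_R$ be the outcome that puts probability one on $(R,G,G')$. Its payoffs are $(0,0,0)$. For a perturbation $\eta$, let $\bar u(\eta)$ and $\bar v(\eta)$ be the means of $u$ and $v$ under $\eta^1$, conditional on $E$. Let $e(\eta)>0$ be the total weight that $\eta^2$ puts on the sequences with $d=1$. All three are rational functions of the coordinates of $\eta$.

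\begin{lemma}\label{lem:key}
Let $\eta^k\to0$, and let $\gamma^k$ be a $\delta_k$-equilibrium of $\Gamma_s(\eta^k)$ for the game $\Gamma_3$, where $\theta_k=\delta_k/\eta^{k1}(E)\to0$. Suppose that $\gamma^k\to\gamma^*$ and that the outcome of $\gamma^*$ is not $\omega_R$. Then, along a subsequence,
\begin{equation}\label{eq:key}
F\bigl(\bar u(\eta^k),\bar v(\eta^k)\bigr)=O(\theta_k),\qquad
\bar u(\eta^k)\to0,\qquad
\bar u(\eta^k)\ge e(\eta^k)-O(\theta_k).
\end{equation}
\end{lemma}

\begin{proof}
Since $\delta_k\le\theta_k\to0$, the profile $\gamma^*$ is a Nash equilibrium. Let $u_k,v_k,d_k$ and $f_l^k$ denote the means under $\gamma^k$, conditional on reaching $J$. Pass to a subsequence along which $(u_k,v_k)$ converges.

For $i=2,3$, the payoff $g^i$ equals $\gamma^{k1}(L)$ plus $\gamma^{k1}(E)$ times the payoff in the entry game defined by $(u_k,v_k)$. Rearranging free mass therefore gains these players at most $\delta_k/\gamma^{k1}(E)\le\theta_k$ in that entry game. It follows that $(\gamma^{*2},\gamma^{*3})$ is a Nash equilibrium of the limiting entry game, and Lemma~\ref{lem:entry} applies to it.

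By part~(b), for large $k$ player~1 gains at least $\frac15$ for each unit of free mass that she moves from $E$ to the better of $L$ and $R$. Her free mass on $E$ is thus at most $5\delta_k=5\theta_k\eta^{k1}(E)$. Consequently
\begin{equation}\label{eq:frozen}
u_k=\bar u(\eta^k)+O(\theta_k),\qquad v_k=\bar v(\eta^k)+O(\theta_k).
\end{equation}

The outcome of $\gamma^*$ is not $\omega_R$, so part~(c) gives $|z_1|+|z_2|\le\frac12$ at $\gamma^*$. Part~(a) and Lemma~\ref{lem:J} give $x,x'>0$ and $d=z_3=z_4=z_5=0$ there. Hence there is a constant $a>0$ such that, for large $k$, we have $\gamma^{k2}(G)\ge a$, and player~3 has free mass at least $a$ on each sign of each of her five variables.

Fix $l$. Let player~3 change her $l$th variable to the sign of $f_l^k$ throughout her free mass on $G'$, leaving the other variables unchanged. She gains at least $2a^2|f_l^k|$ in the entry game. Therefore $f_l^k=O(\theta_k)$ for $l=1,\dots,5$.

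Identity~\eqref{eq:identity} now gives $F(u_k,v_k)=O(\theta_k)$, and the case $l=1$ gives $u_k=d_k+O(\theta_k)$. Moreover $d_k\ge e(\eta^k)$, because $\gamma^{k2}\ge\eta^{k2}$, and $d_k\to0$. Together with~\eqref{eq:frozen}, these facts prove~\eqref{eq:key}.
\end{proof}

\begin{lemma}\label{lem:elliptic}
If $u(t)$ and $v(t)$ are power-rational and $F(u(t),v(t))=0$ for all small $t>0$, then $u$ is constant.
\end{lemma}

\begin{proof}
The finitely many exponents that occur generate a free abelian subgroup of $\mathbb R$. Let $r_1,\dots,r_m$ be a basis. Distinct monomials in $T_l=t^{r_l}$ are distinct powers of $t$, so $T_1,\dots,T_m$ are algebraically independent. Thus $u$ and $v$ are elements of the rational function field $\mathbb R(T_1,\dots,T_m)$ with
\[
(v+1)^2=u^3+1 .
\]
If $u$ were not constant, restriction to a generic line would give a nonconstant solution in rational functions of one variable. But when $P$ is a cubic with three distinct complex roots, the equation $Y^2=P(X)$ has only constant solutions in $\mathbb C(T)$; see~\cite[Theorem~2.2]{Reid}.
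\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:three}
In $\Gamma_3$, every profile that is accessible along a rational perturbation curve has outcome $\omega_R$. In particular, LOGB, HLTP and HLOG return $\omega_R$ for every positive starting point, positive prior and perturbation $\eta^0$, and for all $\alpha$ and $\varepsilon_0$. In every subgame-perfect equilibrium, $R$ has probability zero and each player earns strictly more than under $\omega_R$.
\end{theorem}

\begin{proof}
A nonzero power-rational function is asymptotic to $at^r$ for some $a\ne0$ and some real $r$. So a power-rational function vanishes identically if, along one sequence $t_k\to0$, it is $O(t_k^r)$ for every $r$.

Suppose that a profile with an outcome other than $\omega_R$ is accessible along a rational curve $\eta(t)$, through $t_k$ and $\delta_k$. The function $\eta^1(t)(E)$ is positive and power-rational, so $\theta_k=O(t_k^r)$ for every $r$. The functions $u(t)=\bar u(\eta(t))$ and $v(t)=\bar v(\eta(t))$ are power-rational as well.

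The first relation in~\eqref{eq:key} now forces $F(u(t),v(t))\equiv0$. By Lemma~\ref{lem:elliptic}, $u$ is constant, and by the second relation it is zero. The third relation then says that the positive power-rational function $e(\eta(t))$ is $O(t_k^r)$ for every $r$ along a subsequence. This is a contradiction.

The remaining claims follow from Lemmas~\ref{lem:regret} and~\ref{lem:spe}.
\end{proof}

Lemma~\ref{lem:key} also locates the stable sets of $\Gamma_3$. Kohlberg and Mertens~\cite{KM} perturb the normal form by replacing each strategy $\sigma^i$ with $(1-\varepsilon^i)\sigma^i+\varepsilon^i\tau^i$, where $\tau^i$ is totally mixed. In terms of realization plans this is the game $\Gamma_s(\eta)$, with $\pi^i$ the plan of $\tau^i$. Call a closed set of Nash equilibria \emph{robust} if, for each of its neighborhoods, every such game with sufficiently small $\varepsilon^i>0$ has an equilibrium in that neighborhood. A \emph{stable set} is a minimal robust set.

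\begin{corollary}\label{cor:stable}
Every equilibrium in every stable set of $\Gamma_3$ has outcome $\omega_R$.
\end{corollary}

\begin{proof}
Let $K$ be stable, and let $N_R$ be the compact set of Nash equilibria with outcome $\omega_R$. Let $U$ be a closed neighborhood of $K\cap N_R$. By compactness there are neighborhoods $U_1$ of $K$ and $U_2$ of $N_R$ with $U_1\cap U_2\subseteq U$.

Apply Lemma~\ref{lem:key} with $\delta_k=0$. It shows that, for every sufficiently small perturbation with $F(\bar u,\bar v)\ne0$, all equilibria lie in $U_2$. One of them lies in $U_1$, and hence in $U$. Perturbations with $F(\bar u,\bar v)\ne0$ are dense, and the equilibrium correspondence has a closed graph. So every sufficiently small perturbation has an equilibrium in $U$. Thus $K\cap N_R$ is robust, and minimality gives $K\subseteq N_R$.
\end{proof}

\subsection{Sharpness of the Example}

The following consequences of classical results show that Theorem~\ref{thm:three} cannot be extended in three natural directions.

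\begin{theorem}\label{thm:sharp}
In any game, a profile with the outcome of a sequential equilibrium is accessible, with errors $\delta_k=0$,
\begin{enumerate}[label=(\alph*)]
\item along some perturbation curve whose coordinates are algebraic functions, analytic at $0$;
\item along some linear perturbation curve, if there are two players;
\item along every perturbation curve, if there are finitely many Nash outcomes.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma^*$ be the plan profile of a proper equilibrium of the normal form. It is normal-form perfect and has a sequential outcome~\cite{Myerson,vD,KM}.

(a) The pairs $(\eta,\gamma)$ such that $\gamma$ is an equilibrium of $\Gamma_s(\eta)$ form a semialgebraic set. By Theorem~\ref{thm:char}, its closure contains $(0,\gamma^*)$. The Nash curve selection lemma~\cite[Proposition~8.1.13]{BCR} gives an analytic semialgebraic arc that starts at this point and lies in the set for $t>0$.

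(b) By perfection, each $\gamma^{*i}$ is a best response to some positive profile $p^0$. With one opponent, payoffs are linear in the opposing plan, so $\gamma^{*i}$ is also a best response to $tp^0+(1-t)\gamma^*$. This profile is therefore an equilibrium of $\Gamma_s(tp^0)$.

(c) Kohlberg and Mertens~\cite{KM} show that some connected component of Nash equilibria contains a hyperstable set, and that every hyperstable set contains a sequential equilibrium. By hyperstability, all normal-form games with sufficiently close payoffs have an equilibrium near this component. The games $\Gamma_s(\eta(t))$ are of this kind for small $t$. With finitely many Nash outcomes, the outcome is constant on the component.
\end{proof}

Case (c) includes generic terminal payoffs~\cite{KW}, so payoff ties in $\Gamma_3$ are unavoidable. The condition on the errors in Definition~\ref{def:access} is needed too. For any fixed $r$, replacing the curve in~(a) by a Taylor polynomial of high degree gives a polynomial curve with errors $O(t^r)$, in line with~\cite{GK}.

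\section{A Two-Player Game That Defeats the Tracing Procedures}\label{sec:two}

Theorem~\ref{thm:sharp}(b) and (c) say that the perturbed games have the wanted equilibria. They do not say that a path from $t=1$ reaches them. We now give a game that satisfies both hypotheses and in which the tracing paths go elsewhere.

\subsection{The Game and Its Equilibria}

In $\Gamma_2$, player~1 chooses $\Out$, which ends the game with payoffs $(0,0)$, or $\In$, which starts a proper subgame. In the subgame she privately chooses a mode, $A$ or $B$. Player~2 then chooses $\Stop$ or $C$ (continue). After $C$, the players simultaneously choose colors in $\mathbb Z_3$. Table~\ref{tab:two} gives the payoffs when player~1's color is $j$ and player~2's color is $l$.

\begin{table}[ht]
\centering
\caption{The Subgame of $\Gamma_2$ after $\In$}\label{tab:two}
\begin{tabular}{ccccc}
\toprule
 & $\Stop$ & $C,\ l=j$ & $C,\ l=j-1$ & $C,\ l=j+1$\\
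\midrule
$(A,j)$ & $(1,1)$ & $(-4,4)$ & $(-5,-1)$ & $(-5,-1)$\\
$(B,j)$ & $(-1,1)$ & $(-2,4)$ & $(-1,-1)$ & $(-3,-1)$\\
\bottomrule
\end{tabular}
\end{table}

Player~2 wants to match colors, and continuing pays if he can match with probability above $\frac25$. Player~1 wants to match in mode $A$ and plays rock--paper--scissors in mode $B$. Every plan with mode $B$ earns at least $1$ less than $\Out$. Mode $B$ serves only to remove unwanted equilibria from the subgame.

\begin{lemma}\label{lem:two}
The game $\Gamma_2$ has exactly two Nash outcomes, $\Out$ and $(\In,A,\Stop)$. In every Nash equilibrium with the second outcome, player~1's plan gives positive weight to all three colors. Every subgame-perfect equilibrium has the second outcome.
\end{lemma}

\begin{proof}
Consider a Nash equilibrium of the subgame, and let $X$ be player~1's distribution of colors. Continuing with color $l$ pays player~2 the amount $5X_l-1$, and stopping pays him $1$.

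Suppose that he continues with positive probability, and let $Y$ be his conditional distribution of colors. Then $\max_lX_l\ge\frac25$, so $X$ is not uniform and $Y$ uses at most two colors. By cyclic symmetry we may assume $Y_2=0$. In mode $A$, player~1 uses only colors that maximize $Y$. In mode $B$, her payoffs from the colors $0,1,2$, conditional on $C$, are
\begin{equation}\label{eq:rps}
-2-Y_1,\qquad -2+Y_0,\qquad -2+Y_1-Y_0 .
\end{equation}
If $Y_0\ge\frac12$, she uses color $2$ in neither mode. If $Y_0<\frac12$, she uses color $0$ in neither mode. In both cases $\max_lX_l\ge\frac12$, so player~2 continues surely and player~1 uses only mode $B$.

By~\eqref{eq:rps}, color $0$ is then worse for her than color $1$. Hence $X_0=0$, and so $Y_0=0$ and $Y_1=1$. Now~\eqref{eq:rps} gives $X_2=1$, against which color $1$ is not optimal for player~2. This is a contradiction.

Thus player~2 stops in every equilibrium of the subgame. Player~1 then uses mode $A$ and earns $1$. Also $\max_lX_l\le\frac25$, which requires all three colors. In a subgame-perfect equilibrium she therefore chooses $\In$. A Nash equilibrium that gives $\In$ positive probability induces an equilibrium of the subgame, so the same conclusions hold for it. Finally, $\Out$ against $C$ is a Nash equilibrium.
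\end{proof}

\subsection{The Endpoints of the Tracing Paths}

Given a prior, let $p_k$ be its total weight on player~1's two sequences that end with color $k$. Let $q_k$ be its weight on player~2's sequence $(C,k)$. Color $k$ \emph{lags with margin} $m>0$ if
\[
\max_lp_l-p_k\ge2m\qquad\text{and}\qquad\max_lq_l-q_k\ge2m .
\]
There are three colors and only two players. So some color lags whenever $p$ and $q$ have unique maximizers, which is the case for almost every prior.

\begin{theorem}\label{thm:two}
In $\Gamma_2$, let $\mathcal C$ be a connected set of solutions $(t,\beta)$ of the tracing problem~\eqref{eq:H} that contains a point with $t=1$. Assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item The prior is arbitrary and $\varepsilon_0=0$. The entries of $\alpha$ are distinct, and $\|\alpha\|_1$ is smaller than $1$ and than every nonzero difference $|p_k-p_l|$ or $|q_k-q_l|$.
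\item Some color lags with margin $m$, and $\|\alpha\|_1+\varepsilon_0\|\bar\gamma\|_1<m^2/2$.
\end{enumerate}
Then every limit point of $\gamma$ along $\mathcal C$ as $t\to0$ has outcome $\Out$.
\end{theorem}

\begin{proof}
Let $\xi_k$ and $\zeta_k$ be the weights of color $k$ under $\beta^1$ and $\beta^2$. The corresponding weights under $\gamma$ are
\[
X_k=tp_k+(1-t)\xi_k,\qquad Y_k=tq_k+(1-t)\zeta_k .
\]
Against $\gamma$, the plan $(A,j)$ earns $Y_j-Y_k$ more than $(A,k)$. The plan $(C,l)$ earns $5(X_l-X_k)$ more than $(C,k)$.

By Lemma~\ref{lem:regret}, every limit point is a Nash equilibrium. By Lemma~\ref{lem:two}, it suffices to find a color $k$ with $\xi_k\to0$ along $\mathcal C$ as $t\to0$.

\emph{Case (a).} Write $\alpha^1_k$ and $\alpha^2_k$ for the entries of $\alpha$ at the sequences $(\In,A,k)$ and $(C,k)$. Among the maximizers of $q$, let $j$ have the smallest $\alpha^1_j$. Among the maximizers of $p$, let $l$ have the smallest $\alpha^2_l$. Choose $k\notin\{j,l\}$. Since $0<c(t)\le t$, the assumptions on $\alpha$ give
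\begin{equation}\label{eq:gap}
t(q_j-q_k)+c(t)(\alpha^1_k-\alpha^1_j)>0,\qquad
5t(p_l-p_k)+c(t)(\alpha^2_k-\alpha^2_l)>0
\end{equation}
for all $t\in(0,1]$. Since $\|\alpha\|_1<1$, the plan $\beta^1$ never uses mode $B$.

Let $\mathcal W$ be the closed subset of $\mathcal C$ on which $\xi_k=\zeta_k=0$. At a point of $\mathcal W$, and at any point with $t=1$, we have
\[
Y_j-Y_k\ge t(q_j-q_k),\qquad X_l-X_k\ge t(p_l-p_k).
\]
By~\eqref{eq:gap}, the objective~\eqref{eq:H} then ranks $(A,j)$ strictly above $(A,k)$, and $(C,l)$ strictly above $(C,k)$. These strict inequalities persist nearby, so all nearby solutions have $\xi_k=\zeta_k=0$. Hence $\mathcal W$ is nonempty and open in $\mathcal C$. By connectedness, $\mathcal W=\mathcal C$.

\emph{Case (b).} Let $k$ be the lagging color, let $j$ maximize $q$, and let $l$ maximize $p$. By Lemma~\ref{lem:regret} and $c(t)\le2t^2$, each $\beta^i$ falls short of a best response by strictly less than $m^2t^2$.

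Let $\mathcal W$ be the closed subset of $\mathcal C$ on which $\xi_k\le mt$ and $\zeta_k\le mt$. At a point of $\mathcal W$, and at any point with $t=1$, we have $Y_j-Y_k\ge mt$ and $X_l-X_k\ge mt$. There player~1 can move her weight from $(A,k)$ to $(A,j)$ and from mode $B$ to $\Out$. Since $mt\le1$, this gains her at least $mt\,\xi_k$. Player~2 gains at least $5mt\,\zeta_k$ by moving his weight from $(C,k)$ to $(C,l)$.

Therefore $\xi_k<mt$ and $\zeta_k<mt$ at every such point. Again $\mathcal W$ is nonempty and open in $\mathcal C$, so $\mathcal W=\mathcal C$ and $\xi_k\to0$.
\end{proof}

The theorem allows any solution at $t=1$, so the starting point and the initial phase do not matter. HLTP is run in~\cite{HCDW} with almost any sufficiently small $\alpha$, and case~(a) shows that no prior then gives the subgame-perfect outcome. Case~(b) covers, for almost every prior, the algorithm of~\cite{vSET} and HLOG with sufficiently small $\alpha$ and $\varepsilon_0$. Restarting the algorithm of~\cite{vSET} from priors drawn from any density therefore succeeds with probability zero. When $\alpha=0$ some exceptional priors must exist, since the proof of Theorem~\ref{thm:sharp}(b) supplies a constant path $\beta=\gamma^*$.

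\section{Conclusion}\label{sec:concl}

The guarantee of normal-form perfection in~\cite{HCDW} cannot be raised to subgame perfection by tuning, even at the level of outcomes and with full knowledge of the game. With three players this remains so for all rational flow-conserving perturbations, although algebraic ones always suffice. With two players the wanted equilibria of the perturbed games exist for some linear perturbation, but the linear tracing method can miss them from every prior.

Two questions remain open. Theorem~\ref{thm:two} does not cover LOGB, or HLOG with a large barrier coefficient. Its proof also uses the equality of the mismatch payoffs in Table~\ref{tab:two}. We do not know whether tracing can miss every subgame-perfect outcome, for almost every prior, on an open set of terminal payoffs.

\end{document}
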